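# Sum and Chain Rules for Maximal Monotone Operators of Different Types in General Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voisei proved that, in any Banach space, two maximal monotone operators with closed convex domains have a maximal monotone sum under the Attouch–Brezis condition. We keep the domain hypothesis on one operator and replace it on the other by a necessary and sufficient one: its sums with normal cones must be maximal under the same condition. We deduce sum and chain rules, again under the Attouch–Brezis condition, for finitely many maximal monotone operators each of which has a closed convex domain, is linear, has a domain with non-empty relative interior, or is of type (NI). The types may be mixed freely. An example in $c_0$ shows that normal cones to sets with interior points are not a sufficient test.

*Keywords:* Maximal monotone operator, sum rule, chain rule, normal cone, non-reflexive Banach space

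*Mathematics Subject Classification:* 47H05

## 1. Introduction

In 1970 Rockafellar [9] showed that two maximal monotone operators $A,B$ in a reflexive space have a maximal monotone sum when
$$D(A)\cap\operatorname{int}D(B)\ne\emptyset. \tag{1}$$
In reflexive spaces (1) can be relaxed (see [10]) to the Attouch–Brezis condition
$$\bigcup_{\lambda>0}\lambda\,(\operatorname{co}D(A)-\operatorname{co}D(B))\ \text{ is a closed linear subspace.} \tag{2}$$
Our starting point is the following result, which needs no reflexivity.

**Theorem** (Voisei [11, Theorems 4.4 and 4.8]). *Let $A,B$ be maximal monotone operators in a Banach space which satisfy (2). If both have closed convex domains, or both are linear, then $A+B$ is maximal monotone.*

The matching chain rules are [11, Theorems 4.6 and 4.8]. Some hypothesis on the operators is unavoidable, since Yang [16] recently disproved the general sum rule under (1). In Boţ's version [5] of the example, one operator is the normal cone to a half-space. So it is not enough that just one domain be closed and convex.

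Consider the following classes of maximal monotone operators $A$.

- **(C)** $D(A)$ is closed and convex.
- **(L)** The graph of $A$ is an affine subspace.
- **(I)** $\operatorname{co}D(A)$ has non-empty interior relative to its closed affine hull.
- **(NI)** $\inf_{(a,a^*)\in A}\langle x^*-a^*,x^{**}-a\rangle\le0$ for all $(x^*,x^{**})\in X^*\times X^{**}$.

The last class coincides with Gossez's type (D). It contains the convex subdifferentials [6].

Sum rules of Attouch–Brezis type are known within each class. Besides [11], see Borwein [2] and Voisei & Zălinescu [15] for domains with interior or relative interior, and Marques Alves & Svaiter [7] and Voisei & Zălinescu [14] for (NI). For operators from different classes, the results known to us ask for more than (2), typically for (1). We mention Voisei [12, 13], Borwein & Yao [3, 4] and Yao [17]. Closest in form to our work is a theorem of Verona & Verona (see the account in [16, Section 1]): if $A+N_C$ is maximal for all closed convex $C$ with $D(A)\cap\operatorname{int}C\neq\emptyset$, then (1) makes $A+B$ maximal.

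We prove three results.

First, a maximal monotone $B$ has a maximal sum, under (2), with every operator of class (C) if and only if it has a maximal sum, under (2), with every normal cone. The same test decides the question for (L) and (I) (Theorem 4.2). This is the weakest hypothesis on $B$ under which Voisei's theorem holds for all $A$ of class (C).

Second, under the Attouch–Brezis condition, $\sum_iL_i^*M_iL_i$ is maximal monotone whenever each $M_i$ belongs to one of the four classes (Theorem 4.3). This contains Theorems 4.4, 4.6 and 4.8 of [11]. To our knowledge it is new already for the sum of a subdifferential and an operator with closed convex domain.

Third, the test of Verona & Verona does not suffice under (2). There is a maximal monotone operator in $c_0$, with convex domain, which obeys the sum rule with every $B$ satisfying (1) but fails it with the normal cone to a hyperplane satisfying (2) (Theorem 5.1).

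Section 2 collects notation and quoted results. Section 3 studies the operators that pass the normal cone test, Section 4 contains the calculus rules, and Section 5 gives the example.

## 2. Preliminaries

All spaces are real Banach spaces, and operators are identified with their graphs. A point $(z,z^*)$ is *monotonically related* to $A$ if $\langle a-z,a^*-z^*\rangle\ge0$ for all $(a,a^*)\in A$. The normal cone $N_C$ to a non-empty closed convex set $C$ is maximal monotone. If $A$ is maximal monotone and $K\supset D(A)$ is closed and convex, then $A+N_K$ is a monotone extension of $A$, so
$$A=A+N_K. \tag{3}$$
A maximal monotone graph contains the norm$\times$weak$^*$ cluster points of its bounded sequences, because these points are monotonically related to it.

Put $\operatorname{cone}P=\bigcup_{\lambda>0}\lambda P$. Two sets $P,Q\subset X$ are *qualified* if $\operatorname{cone}(\operatorname{co}P-\operatorname{co}Q)$ is a closed linear subspace. For convex sets this is the condition $0\in{}^{\rm ic}(P-Q)$ of [11]. They are *transversal*, written $P\pitchfork Q$, if this cone is $X$. In either case $\operatorname{co}P$ meets $\operatorname{co}Q$.

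We use the following known results.

**Proposition 2.1.** *Let $A,B$ be maximal monotone in $X$.*

(a) *If $D(A)\pitchfork D(B)$ and $A+B$ is not maximal, then there are $(z,z^*)$ and $\delta>0$ such that $\langle c-z,c^*-z^*\rangle\ge\delta$ for all $(c,c^*)\in A+B$.*

(b) [1] *If $f,g$ are proper convex lower semicontinuous functions with qualified domains, then $\partial(f+g)=\partial f+\partial g$ and*
$$\inf(f+g)=\max_{u^*\in X^*}\,[\inf(f-u^*)+\inf(g+u^*)].$$

(c) [8, Theorem 1] *If $\operatorname{int}\operatorname{co}D(A)\neq\emptyset$, then $\operatorname{int}\overline{\operatorname{co}}\,D(A)\subset D(A)$.*

(d) [7, Lemma 3.5], [14] *If $A,B$ are of class (NI) and $D(A)\pitchfork D(B)$, then $A+B$ is maximal monotone.*

Part (a) is trivial when $A+B$ is empty. Otherwise $A+B$ is representable by [11, Corollary 4.3(b)]. By [11, Proposition 3.2(xi)], its Fitzpatrick function is then smaller than the duality product at some point, which is the assertion.

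**Lemma 2.2.** *Let $P,Q$ be convex and $P\pitchfork Q$.*

(i) *Let $w\in P\cap Q$. Suppose that, for every $x\in P$, the set $P'$ contains $w+\varepsilon(x-w)$ for all small $\varepsilon>0$. Then $P'\pitchfork Q$.*

(ii) *$sP\pitchfork Q$ for some $s\in(0,1)$.*

(iii) *For every $v\in X$ there is $\varepsilon>0$ with $(P-\varepsilon v)\pitchfork Q$.*

(iv) *If $C$ is convex and $C\pitchfork(P\cap Q)$, then $(C\cap P)\pitchfork Q$.*

*Proof.* (i) For $x\in P$ and $y\in Q$, write $\varepsilon(x-y)=(w+\varepsilon(x-w))-(w+\varepsilon(y-w))$.

(ii) Take $w\in P\cap Q$ and write $w=\lambda(x-y)$ with $\lambda>0$, $x\in P$, $y\in Q$. For $t=\lambda/(1+\lambda)$ we have $tx=(w+\lambda y)/(1+\lambda)\in Q$. Let $s=(1+t)/2$. Then $(tx+P)/2\subset sP$ and $(tx+Q)/2\subset Q$, so $sP-Q\supset(P-Q)/2$.

(iii) If $2\varepsilon v\in P-Q$, then $P-Q-\varepsilon v\supset(P-Q)/2$.

(iv) Move a common point of the three sets to $0$ and replace the sets by the cones they generate. This operation commutes with intersections and differences of convex sets containing $0$. Given $v\in X$, write $v=p-q$ and $p=c-r$ with $p\in P$, $q\in Q$, $c\in C$, $r\in P\cap Q$. Then $c=p+r\in C\cap P$ and $v=c-(q+r)$. □

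Part (i) applies in particular to $P'=\{x\in P;\ g(x)\le R\}$ when $g$ is finite and convex on $P$ and $g(w)<R$.

For a closed subspace $V\supset D(T)$, put $T_V=\{(x,x^*|_V);\ (x,x^*)\in T\}$.

**Lemma 2.3.** *Let $T$ be monotone, with $D(T)\subset V$ and $T=T+N_V$. Then $T$ is maximal in $X$ if and only if $T_V$ is maximal in $V$. If $T$ belongs to one of the four classes, then $T_V$ belongs to the same class.*

*Proof.* We may assume $T\neq\emptyset$. The values of $T$ are invariant under adding elements of $V^\perp$. Hence $(z,z^*)$ is monotonically related to $T$ exactly when $z\in V$ and $(z,z^*|_V)$ is monotonically related to $T_V$. The same equivalence holds for membership. The Hahn–Banach theorem now gives the first assertion. The second is clear for (C), (L) and (I). For (NI), embed $V^{**}$ in $X^{**}$ and extend the given functional from $V$ to $X$. □

The four classes are invariant under translations of the graph. A finite product of maximal monotone operators is maximal. Indeed, at a monotonically related point the infima of $\langle a-z,a^*-z^*\rangle$ over the factors are non-positive and have a non-negative sum, so they all vanish. Each of the four classes is closed under finite products and contains the zero operator.

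## 3. The normal cone test

**Definition 3.1.** A maximal monotone operator $B$ is *restrictable* if $B+N_C$ is maximal monotone for every closed convex $C\pitchfork D(B)$.

This property is invariant under translations of the graph. By Proposition 2.1(d), operators of class (NI) have it.

We write $[0,1]S=\{ty;\ 0\le t\le1,\ y\in S\}$. This set is closed and convex when $S$ is bounded, closed and convex.

**Proposition 3.2.** *Let $B$ be restrictable.*

(i) *If $C\pitchfork D(B)$ is closed and convex, then $C$ meets $D(B)$ and $B+N_C$ is restrictable.*

*Let moreover $f$ be proper convex lower semicontinuous, with $\operatorname{dom}f\pitchfork D(B)$, and let $z\in\operatorname{dom}f$.*

(ii) *If $\langle c-z,b^*\rangle+f(c)\ge f(z)$ for all $(c,b^*)\in B$, then $z\in D(B)$.*

(iii) *$\inf_{(c,b^*)\in B}\,[\langle c-z,b^*\rangle+f(c)]\le f(z)$.*

*Proof.* Let $Q=\operatorname{co}D(B)$.

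(i) The operator $B+N_C$ is maximal, hence non-empty. Let $C'\pitchfork D(B+N_C)$ be closed and convex. Then $C'\pitchfork(C\cap Q)$, so $(C'\cap C)\pitchfork Q$ by Lemma 2.2(iv). Also $N_C+N_{C'}=N_{C\cap C'}$ by Proposition 2.1(b). Thus $B+N_C+N_{C'}$ is maximal.

(ii) Assume $z=0$ and $f(0)=0$. For large $R>0$ the set $\{f\le R\}$ is transversal to $Q$, so it contains a point $w\in D(B)$. If $w=0$ we are done. Otherwise let
$$S=\{x;\ f(x)\le R,\ \|x-w\|\le\|w\|/2\},\qquad C=[0,1]S.$$
By Lemma 2.2(i), $S\pitchfork Q$, and so $C\pitchfork Q$. Choose $u^*\in X^*$ with $u^*\ge R$ on $S$. Convexity gives $f\le u^*$ on $C$. Since $0\in C$, all $b^*\in Bc$ and $n^*\in N_C(c)$ satisfy
$$\langle c,b^*+n^*+u^*\rangle\ge\langle c,b^*\rangle+f(c)\ge0.$$
Maximality yields $(0,-u^*)\in B+N_C$, so $0\in D(B)$.

(iii) If the infimum exceeded $f(z)$, then $z\in D(B)$ by (ii), and $c=z$ would give a contradiction. □

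For a non-empty monotone $A$ we use Simons' function [10]
$$\psi_A(x)=\sup_{(a,a^*)\in A}\frac{\langle x-a,a^*\rangle}{1+\|a\|}.$$
It is convex and lower semicontinuous. By monotonicity it is finite on $D(A)$, hence on $\operatorname{co}D(A)$.

Let $Q$ be convex. A *control set for $(A,Q)$* is a bounded closed convex set $S\pitchfork Q$ on which $\psi_A$ is bounded above. If $D(A)\pitchfork Q$ and $w\in Q\cap\operatorname{co}D(A)$, then Lemma 2.2(i) shows that
$$S=\{x\in\overline{\operatorname{co}}\,D(A);\ \psi_A(x)\le\psi_A(w)+1,\ \|x-w\|\le1\} \tag{4}$$
is a control set.

Given a control set $S$, choose $R,\rho>0$ with $\psi_A\le R$ and $\|\cdot\|\le\rho$ on $S$. By Lemma 2.2(ii), choose $s\in(0,1)$ with $sS\pitchfork Q$. Define
$$\gamma(x)=\min\{t\in[0,s];\ x\in tS\},\qquad \kappa=\frac{R(1+\rho)}{1-s}, \tag{5}$$
where $\min\emptyset=+\infty$. The set $\{(x,t);\ 0\le t\le s,\ x\in tS\}$ is closed and convex. Hence $\gamma$ is convex and lower semicontinuous. Moreover $\gamma(0)=0$ and $\operatorname{dom}\gamma\pitchfork Q$.

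The next lemma takes the place of local boundedness, which is unavailable when the domains have no interior.

**Lemma 3.3.** *Let $B$ be restrictable, $A$ non-empty and monotone, and $S$ a control set for $(A,\operatorname{co}D(B))$. If $D(B)\cap[0,1]S\subset D(A)$, then*
$$\inf\{\langle c,c^*\rangle;\ (c,c^*)\in A+B\}\le0.$$

*Proof.* Suppose the infimum is positive. Then $0\notin D(A)\cap D(B)$, and the assumed inclusion gives $0\notin D(B)$.

Let $(c,b^*)\in B$ with $t=\gamma(c)<\infty$, and write $c=ty$ with $y\in S$. There is $a^*\in Ac$, and
$$(1-t)\langle c,a^*\rangle=t\langle y-c,a^*\rangle\le tR(1+\rho).$$
Therefore $\langle c,b^*\rangle+\kappa\gamma(c)\ge\langle c,a^*+b^*\rangle\ge0$. Proposition 3.2(ii), with $f=\kappa\gamma$ and $z=0$, gives $0\in D(B)$, a contradiction. □

**Lemma 3.4.** *Let $A$ be of class (C), (L) or (I), and let $Q\pitchfork D(A)$ be convex. Then $D(A)$ contains a closed convex set $P\pitchfork Q$.*

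*In class (L) one may take $P=\{x;\ \|x^*\|\le n\text{ for some }x^*\in Ax\}$ for any large $n$. In class (I) one may take a closed ball of the closed affine hull of $D(A)$, centered in $Q$ and contained in the relative interior of $D(A)$.*

*Proof.* In class (C) take $P=D(A)$.

In class (L) the indicated set is convex, and it is closed by weak$^*$ compactness. Choose $(w,w^*)\in A$ with $w\in Q$. Lemma 2.2(i) applies as soon as $n>\|w^*\|$.

In class (I) let $U$ be the relative interior of $\overline{\operatorname{co}}\,D(A)$. By Lemma 2.3 and Proposition 2.1(c), $U\subset D(A)$. Take $u\in U$ and $q\in Q$, and write $q-u=\lambda(x-y)$ with $\lambda>0$, $x\in\operatorname{co}D(A)$, $y\in Q$. Then
$$w=\frac{u+\lambda x}{1+\lambda}=\frac{q+\lambda y}{1+\lambda}\in U\cap Q.$$
Apply Lemma 2.2(i) to a small relative ball around $w$. □

## 4. Sum and chain rules

**Theorem 4.1.** *Let $B$ be restrictable, let $A$ be of class (C), (L) or (I), and suppose that $D(A)\pitchfork D(B)$. Then $A+B$ is maximal monotone and restrictable.*

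*Proof.* In Steps 1–3 we suppose that $A+B$ is not maximal. By Proposition 2.1(a), after translating the graphs, there is $\delta>0$ such that
$$\langle c,a^*+b^*\rangle\ge\delta\quad\text{whenever }a^*\in Ac,\ b^*\in Bc. \tag{6}$$
Put $K=\overline{\operatorname{co}}\,D(A)$ and $Q=\operatorname{co}D(B)$. As in [11], we use (3) to add arbitrarily large multiples of a normal vector to $a^*$ in (6). This gives
$$\langle c,n^*\rangle\ge0\quad\text{for }c\in D(A)\cap D(B),\ n^*\in N_K(c). \tag{7}$$

*Step 1: class (C).* Here $K=D(A)$. Let $(x,x^*)\in B$ with $x=ty$, where $t\in[0,1]$ and $y\in K$. For $c\in D(B)\cap K$ and $n^*\in N_K(c)$, (7) yields
$$\langle c-x,n^*\rangle=(1-t)\langle c,n^*\rangle+t\langle c-y,n^*\rangle\ge0.$$
Since $B$ is monotone, $(x,x^*)$ is monotonically related to the maximal monotone operator $B+N_K$. Hence $x\in K$.

We have shown that $D(B)\cap[0,1]K\subset D(A)$. Lemma 3.3, applied to the control set (4), contradicts (6).

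*Step 2: class (L).* The duality product is convex on an affine monotone graph. Consequently
$$g_n(c)=\min\{\langle c,a^*\rangle;\ a^*\in Ac,\ \|a^*\|\le n\}$$
is convex. Weak$^*$ compactness shows that the minimum is attained when finite and that $g_n$ is lower semicontinuous. By Lemma 3.4, $\operatorname{dom}g_n\pitchfork Q$ for large $n$.

This time take a control set $S$ for $(B,D(A))$, with the associated $R,\rho,s,\gamma,\kappa$ from (5). We claim that
$$\langle x,x^*\rangle+\kappa\gamma(x)\ge\delta\quad\text{for all }(x,x^*)\in A. \tag{8}$$
We may assume $t=\gamma(x)<\infty$, say $x=ty$ with $y\in S$. Take a large $n\ge\|x^*\|$ and put $f=(1-t)g_n+tR(1+\|\cdot\|)$. Since $c-x=(1-t)c+t(c-y)$, inequality (6) and $\psi_B(y)\le R$ give
$$\langle c-x,b^*\rangle+f(c)\ge(1-t)\delta\quad\text{for all }(c,b^*)\in B.$$
By Proposition 3.2(iii),
$$(1-t)\delta\le f(x)\le(1-t)\langle x,x^*\rangle+tR(1+\rho),$$
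which proves (8).

On the Banach space $X\times X^*$, let $p_A$ equal the duality product on $A$ and $+\infty$ elsewhere, and let $k(x,x^*)=\kappa\gamma(x)$. Both functions are proper, convex and norm lower semicontinuous. Their domains are transversal, since their difference is $(D(A)-\operatorname{dom}\gamma)\times X^*$. By (8) and Proposition 2.1(b), some continuous linear functional $\ell$ satisfies
$$\inf(p_A-\ell)+\inf(k+\ell)\ge\delta.$$
The second infimum is finite, so $\ell(x,x^*)=\langle x,u^*\rangle$ for some $u^*\in X^*$. It is also at most $k(0,0)=0$. Hence $\langle x,x^*-u^*\rangle\ge\delta$ on $A$. Maximality gives $(0,u^*)\in A$, and then $0\ge\delta$, which is absurd.

*Step 3: $\operatorname{int}\operatorname{co}D(A)\ne\emptyset$.* Maximality in this case is essentially known (compare [17] and the theorem of Verona & Verona quoted above). We give a direct proof.

Let $U=\operatorname{int}K\subset D(A)$. By Lemma 3.4 there is $w\in U\cap Q$. The function $\psi_A$ is finite on $U$, hence continuous there. Choose $r>0$ so that the closed ball of radius $2r$ around $w$ lies in $U$ and $\psi_A$ is bounded above on it. The concentric closed ball $S$ of radius $r$ is a control set for $(A,Q)$. With $C=[0,1]S$, we claim that
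$$D(B)\cap K\cap C\subset U. \tag{9}$$

Let $y\in D(B)\cap K\cap C$ and $y^*\in By$. Fix $\theta\in(0,1)$ with $(1-\theta)w\in S$. For $0<\varepsilon<1/2$, the ball $S_\varepsilon=(1-\varepsilon)y+\varepsilon S$ lies in $U$ and has its center in $Q$. Apply Proposition 3.2(iii) to the indicator function of $S_\varepsilon$ at the point $(1-\varepsilon)y+\varepsilon(1-\theta)w$. We obtain $c_\varepsilon\in S_\varepsilon$ and $b_\varepsilon^*\in Bc_\varepsilon$ with
$$(1-\varepsilon)\langle c_\varepsilon-y,b_\varepsilon^*\rangle+\varepsilon\theta\langle c_\varepsilon,b_\varepsilon^*\rangle\le\varepsilon+\varepsilon(1-\theta)\langle w-c_\varepsilon,b_\varepsilon^*\rangle\le O(\varepsilon). \tag{10}$$
The last bound uses $\psi_B(w)<\infty$. Pick $a_\varepsilon^*\in Ac_\varepsilon$.

Suppose $y=0$. Then (10) gives $\langle c_\varepsilon,b_\varepsilon^*\rangle\le O(\varepsilon)$. Also $c_\varepsilon/\varepsilon\in S$, so
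$$(1-\varepsilon)\langle c_\varepsilon,a_\varepsilon^*\rangle=\varepsilon\langle c_\varepsilon/\varepsilon-c_\varepsilon,a_\varepsilon^*\rangle\le O(\varepsilon).$$
This contradicts (6). Thus $y=tx$ with $t\in(0,1]$ and $x\in S$.

We have $\|c_\varepsilon-y\|=O(\varepsilon)$ and $\langle c_\varepsilon-y,b_\varepsilon^*\rangle\ge\langle c_\varepsilon-y,y^*\rangle$. So (10) bounds $\langle c_\varepsilon,b_\varepsilon^*\rangle$ from above, and then (6) bounds $\langle c_\varepsilon,a_\varepsilon^*\rangle$ from below. Uniformly for $\|v\|\le r$,
$$\langle y+tv-c_\varepsilon,a_\varepsilon^*\rangle=t\langle x+v-c_\varepsilon,a_\varepsilon^*\rangle-(1-t)\langle c_\varepsilon,a_\varepsilon^*\rangle\le O(1).$$
Hence $(tr-\|y-c_\varepsilon\|)\|a_\varepsilon^*\|\le O(1)$, and $a_\varepsilon^*$ stays bounded as $\varepsilon\downarrow0$. Taking a weak$^*$ cluster point gives $y\in D(A)$.

If $y\notin U$, separation provides $n^*\in N_K(y)$ with $\langle x-y,n^*\rangle<0$. Since $x-y=(1/t-1)y$, this contradicts (7). So (9) holds.

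The operator $B+N_{K\cap C}$ is maximal because $S\subset K\cap C$. By (9) its domain lies in $U$, where $N_{K\cap C}$ and $N_C$ agree. It is therefore contained in the monotone operator $B+N_C$, and so equals it. It follows that $D(B)\cap C\subset U\subset D(A)$. Lemma 3.3 contradicts (6).

*Step 4: class (I).* Translate so that the closed affine hull $V$ of $D(A)$ is a subspace, and again write $Q=\operatorname{co}D(B)$. Since $V\pitchfork Q$, the operator $B'=(B+N_V)_V$ is maximal monotone in $V$.

Let $C\subset V$ be closed, convex and transversal in $V$ to $D(B')=D(B)\cap V$. The convex cone generated by $C-Q$ contains $V$, hence also $V+C-Q=V-Q$. It is therefore $X$, and $B+N_C$ is maximal. Now $(B+N_C)_V$ is the sum of $B'$ and the normal cone to $C$ in $V$. By Lemma 2.3, $B'$ is restrictable.

The ball of Lemma 3.4 meets $D(B)$ by Proposition 3.2(i). So $D(B')$ meets the interior of $D(A)$ in $V$. Step 3 shows that $A_V+B'=(A+B)_V$ is maximal, and Lemma 2.3 shows that $A+B$ is maximal.

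*Step 5: $A+B$ is restrictable.* Let $C\pitchfork D(A+B)$ be closed and convex. Then $C\pitchfork Q$, so $B+N_C$ is restrictable. By Lemma 2.2(iv), $(C\cap Q)\pitchfork D(A)$. Lemma 3.4 provides a closed convex $P\subset D(A)$ with $P\pitchfork(C\cap Q)$.

Given $v\in X$, Lemma 2.2(iii) gives $\varepsilon>0$ with $(P-\varepsilon v)\pitchfork(C\cap Q)$. By Lemma 2.2(iv), the closed convex set $(P-\varepsilon v)\cap C$ is transversal to $Q$, so it meets $D(B)$. Thus $\varepsilon v\in D(A)-D(B+N_C)$.

Consequently $D(A)\pitchfork D(B+N_C)$, and Steps 1–4 show that $A+(B+N_C)$ is maximal. □

**Theorem 4.2.** *For a maximal monotone operator $B$ in a Banach space the following are equivalent.*

(a) *$B+N_C$ is maximal monotone for every closed convex $C$ such that $C$ and $D(B)$ are qualified.*

(b) *$A+B$ is maximal monotone for every maximal monotone $A$ which has a closed convex domain and satisfies (2).*

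(c) *$A+B$ is maximal monotone for every $A$ of class (C), (L) or (I) which satisfies (2).*

*Proof.* Clearly (c) implies (b), and (b) implies (a).

Assume (a), and let $A$ be as in (c). Translate so that $0\in\operatorname{co}D(A)\cap\operatorname{co}D(B)$. The closed subspace $V$ in (2) then contains both domains, and they are transversal in $V$. Sets that are transversal in $V$ are qualified in $X$. So (a) and Lemma 2.3 show that $B_V$ is restrictable. By Theorem 4.1, $A_V+B_V=(A+B)_V$ is maximal, and by Lemma 2.3 so is $A+B$. □

**Theorem 4.3.** *Let $X,Y_1,\dots,Y_m$ be Banach spaces and let $L_i:X\to Y_i$ be bounded and linear. Let each $M_i:Y_i\rightrightarrows Y_i^*$ be maximal monotone and belong to one of the classes (C), (L), (I), (NI), which may depend on $i$. Put $L=(L_1,\dots,L_m)$, with range $R(L)$. If*
$$\operatorname{cone}\Big(\prod_{i=1}^m\operatorname{co}D(M_i)-R(L)\Big) \tag{11}$$
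*is a closed linear subspace of $Y=\prod_iY_i$, then $T=\sum_iL_i^*M_iL_i$ is maximal monotone.*

*Proof.* Let $M=\prod_iM_i$, so that $T=L^*ML$.

Suppose first that (11) is all of $Y$. Let $\widehat M_i$ be the operator in $X\times Y$ which acts as $M_i$ in the variable $y_i$ and as zero in the others. It belongs to the same class as $M_i$. The sum of those $\widehat M_i$ which are of class (NI), taken to be zero if there are none, is a product of (NI) operators. It is therefore restrictable.

Add the remaining $\widehat M_i$ one at a time. At each step the two domains constrain different variables, so their difference is $X\times Y$. By Theorem 4.1, $\widehat M=\sum_i\widehat M_i$ is restrictable.

The graph $\Gamma$ of $L$ is transversal to $D(\widehat M)=X\times D(M)$. Hence $(\widehat M+N_\Gamma)_\Gamma$ is maximal monotone in $\Gamma$. The isomorphism $x\mapsto(x,Lx)$ identifies this operator with $T$.

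In the general case denote the subspace (11) by $Y_0$. Some $x_0$ satisfies $Lx_0\in\operatorname{co}D(M)$, so after a translation $0\in\operatorname{co}D(M_i)$ for all $i$. Let $V_i$ be the closed span of $D(M_i)$, and put $V=\prod_iV_i$ and $X_0=L^{-1}(V)$. Then $Y_0=V+R(L)$.

If $v=\lambda(d-Lx)\in V$ with $\lambda>0$ and $d\in\operatorname{co}D(M)$, then $x\in X_0$. So $D(M)$ and $L(X_0)$ are transversal in $V$. The first part, applied to the operators $(M_i)_{V_i}$, shows that $T_{X_0}$ is maximal.

Finally, the map $X\to Y/V$ induced by $L$ has kernel $X_0$ and closed range $Y_0/V$. The closed range theorem gives $L^*(V^\perp)=X_0^\perp$. From $M=M+N_V$ we get $T=T+N_{X_0}$, and Lemma 2.3 applies. □

**Corollary 4.4.** *If each of $A,B$ belongs to one of the classes (C), (L), (I), (NI), and (2) holds, then $A+B$ is maximal monotone. In particular, every operator in these classes satisfies the conditions of Theorem 4.2.*

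*Proof.* Take $m=2$ and let $L_1,L_2$ be the identity. The cone (11) is the preimage of the cone (2) under $(x_1,x_2)\mapsto x_1-x_2$. □

**Corollary 4.5.** *Let $A$ be maximal monotone with closed convex domain, and let $f$ be proper convex lower semicontinuous. If $D(A)$ and $\operatorname{dom}f$ are qualified, then $A+\partial f$ is maximal monotone.*

*Proof.* Let $V=\operatorname{cone}(D(A)-\operatorname{dom}f)$ and $v\in V$. As in Lemma 2.2(iii), there is $\varepsilon>0$ such that $C=D(A)-\varepsilon v$ and $\operatorname{dom}f$ are qualified. By Proposition 2.1(b), $N_C+\partial f$ is the subdifferential of a proper convex lower semicontinuous function, so it is non-empty. Thus $\varepsilon v\in D(A)-D(\partial f)$. Hence (2) holds for $B=\partial f$, and Corollary 4.4 applies. □

**Remark 4.6.** We do not know whether (2) implies the maximality of $A+B$ when both operators are only assumed to satisfy condition (a) of Theorem 4.2.

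## 5. Sets with interior points are not a sufficient test

A maximal monotone $M$ is of *type (FPV)* if, for every open convex $O$ meeting $D(M)$, each point of $O\times X^*$ that is monotonically related to $M\cap(O\times X^*)$ belongs to $M$. If in addition $D(M)$ is convex, then $M+B$ is maximal for every maximal monotone $B$ with $D(M)\cap\operatorname{int}D(B)\ne\emptyset$ (Borwein & Yao [4, Theorem 3.3]).

**Theorem 5.1.** *In $c_0$ there are a maximal monotone operator $M$ of type (FPV) with convex domain and a closed hyperplane $H$ such that $0\in\operatorname{int}(D(M)-H)$, but $M+N_H$ is not maximal monotone.*

*Proof.* We work in $X=E\times W\cong c_0$, where $E=\mathbb R\times c_0$ and $W=c_0(\mathbb N^2)$. The inner product and norm of $\ell_2$ are written $(\cdot|\cdot)$ and $|\cdot|$.

*A linear relation.* We borrow Yang's block maps [16, Section 4.1], up to a sign. For $v\in W^*=\ell_1(\mathbb N^2)$ let
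$$(\sigma v)_i=\sum_jv_{ij},\qquad(Gv)_{ij}=-v_{ij}-2\sum_{k>j}v_{ik}.$$
Then $\sigma$ maps $W^*$ onto $\ell_1$, $G$ maps $W^*$ into $W$, and
$$\langle Gv,v'\rangle+\langle Gv',v\rangle=-2(\sigma v|\sigma v'). \tag{12}$$
An element of $W$ that annihilates $\ker\sigma$ is constant on each row, hence zero. So (12) gives
$$\langle w,h\rangle+\langle Gh,v\rangle=0\ \text{ for all }h\in\ker\sigma\quad\Longrightarrow\quad w=Gv. \tag{13}$$
If $Gv=0$, consecutive tail sums in each row of $v$ are opposite and tend to zero, so $v=0$. Taking $w=0$ in (13) now shows that $G(\ker\sigma)$ is dense in $W$.

Define the bounded map $\Lambda:E\to\ell_2$ by $\Lambda(t,x)=(n^{-3/5}x_n)_{n\geq1}$. Note that $\Lambda(t,x)\in\ell_1$ whenever $x\in\ell_2$. By (12), the duality product vanishes on the subspace
$$T=\{((\xi,Gv),(\Lambda^*\Lambda\xi,v));\ \xi\in E,\ v\in W^*,\ \sigma v=\Lambda\xi\}.$$
Thus $T$ is monotone.

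*A convex set.* Take a smooth compactly supported $\beta:\mathbb R\to\mathbb R$ with $\beta(0)=1$, and set
$$m(t)=\big(\alpha\,n^{-2/5}\beta(t\log(n+1))\big)_{n\ge1}.$$
This is a smooth curve in $\ell_3$, since $(n^{-2/5}\log^k(n+1))_n\in\ell_3$ for every $k$. Choose $\alpha>0$ so small that $\|m''(t)\|_3\le2$ for all $t$. The sequence $m(t)$ is finitely supported for $t\neq0$, whereas $\Lambda(0,m(0))=(\alpha/n)_n\notin\ell_1$. Let
$$K=\{(t,x)\in E;\ \|x-m(t)\|_3\le1-t^2\},\qquad K_0=\{\xi\in K;\ \Lambda\xi\in\ell_1\}.$$

For $u\in\ell_1$ with $\|u\|_{3/2}=1$, the function
$$F_u(t,x)=\langle x-m(t),u\rangle+t^2-1$$
is convex and continuously differentiable on $E$, and $K=\bigcap_u\{F_u\le0\}$. So the bounded set $K$ is closed and convex. The set $K_0$ is dense in $K$, because finitely supported sequences are dense in every slice $t=\text{const}$ of $K$.

For such $u$, the unique maximizer of $u$ on the unit ball of $\ell_3$ is $x_u=(\operatorname{sign}(u_n)|u_n|^{1/2})_n$, which lies in $\ell_2$. Put
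$$\xi_u(t)=(t,\ m(t)+(1-t^2)x_u).$$
Suppose $\nu=(\tau,u)\neq0$ is normal to $K$ at $\xi=(t,x)$, where $|t|<1$. Then $u\neq0$, and after normalizing $\|u\|_{3/2}=1$ we have $\xi=\xi_u(t)$. Maximizing $\nu$ along the curve $\xi_u$ gives $\tau=2t-\langle m'(t),u\rangle$, that is, $\nu=\nabla F_u(\xi)$. Conversely, $\nabla F_u(\xi_u(t))\in N_K(\xi_u(t))$ for all $|t|<1$.

The slices $t=\pm1$ are single points of $K_0$. We conclude that
$$\text{a point }(t,x)\in K\text{ with a non-zero normal lies in }K_0\text{ if and only if }t\ne0. \tag{14}$$

Next let $O'\subset E$ be open and convex, with $O'\cap K\neq\emptyset$, and let $\zeta\in O'\setminus K$. We claim that
$$\langle\zeta-\xi,\nu\rangle>0\quad\text{for some }\xi\in K_0\cap O',\ \nu\in N_K(\xi). \tag{15}$$
Take a closed convex $C\subset O'$ with $\zeta\in C$ and $K\cap\operatorname{int}C\ne\emptyset$. The point $(\zeta,0)$ is not monotonically related to the maximal monotone operator $N_K+N_C=N_{K\cap C}$. Since $\zeta\in C$, this gives $\xi\in K\cap C$ and $\nu\in N_K(\xi)$ with $\langle\zeta-\xi,\nu\rangle>0$. If the first coordinate of $\xi$ is non-zero, (14) applies. Otherwise, after scaling, $(\xi,\nu)=(\xi_u(0),\nabla F_u(\xi_u(0)))$, and we replace $0$ by a small $t\neq0$. This proves (15).

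*The operator.* Let $M=T+N_{K\times W}$. It is monotone, and its domain $D(T)\cap(K\times W)$ is convex.

Let $O$ be open and convex and meet $D(M)$. Let $((\zeta,w),(\zeta^*,w^*))\in O\times X^*$ be monotonically related to $M\cap(O\times X^*)$. Thus
$$\langle\zeta-\xi,\zeta^*-\Lambda^*\Lambda\xi-\nu\rangle+\langle w-Gv,w^*-v\rangle\ge0 \tag{16}$$
whenever $\xi\in K_0$, $\nu\in N_K(\xi)$, $\sigma v=\Lambda\xi$ and $(\xi,Gv)\in O$.

By (12), replacing $v$ with $v+h$, where $h\in\ker\sigma$, subtracts $\langle w,h\rangle+\langle Gh,w^*\rangle$ from the left side. This linear functional of $h$ is therefore bounded above when $\|Gh\|$ is small. By the Hahn–Banach theorem it equals $\langle Gh,d\rangle$ for some $d\in W^*$. Then (13) gives $w=Gv'$, where $v'=w^*-d$.

Put $e=\sigma v'-\Lambda\zeta$ and $\eta=\zeta^*-\Lambda^*\Lambda\zeta-2\Lambda^*e$. By (12), inequality (16) becomes
$$\langle\zeta-\xi,\eta-\nu\rangle+\langle w-y,d\rangle\ge|e|^2, \tag{17}$$
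where $y=Gv$. Since $G(\ker\sigma)$ is dense, (17) holds for all $(\xi,y)\in O\cap(K_0\times W)$ and $\nu\in N_K(\xi)$.

Scaling $\nu$ and applying (15) to the projection of $O$ on $E$, we obtain $\zeta\in K$. For $\nu=0$, (17) extends by density to $O\cap(K\times W)$. The choice $(\xi,y)=(\zeta,w)$ gives $e=0$. Moreover $(\zeta,w)$ is a local, hence global, maximizer of $(\eta,d)$ on $K\times W$. So $d=0$ and $\eta\in N_K(\zeta)$, and the given point belongs to $M$.

The case $O=X$ shows that $M$ is maximal monotone, and the general case shows that it is of type (FPV).

*The hyperplane.* Let $H=\{t=0\}\subset X$. Then $D(M)-H=\{|t|\le1\}$. By (14), $M+N_H$ is contained in the monotone operator $T+N_H$. The inclusion is strict: $K$ is bounded, while every finitely supported $x$ occurs in some point $((0,x),Gv)\in D(T)\cap H$. Hence $M+N_H$ is not maximal. □

**Remark 5.2.** By Lemma 2.3, the chain rule also fails for this $M$ and the inclusion $L:H\to X$, although $D(M)-R(L)$ is a neighborhood of $0$. So the class of type (FPV) operators with convex domain cannot be added to the list in Theorem 4.3.
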